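# Random Transitions Let a Few Descriptions Teach a Long Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many distinct descriptions a teacher needs in order to convey an $H$-step policy by describing an agent's activities. With $A$ actions and deterministic transitions, the answer can be as large as $A^H$. We show that arbitrarily small transition noise removes the dependence on the horizon. If every transition has $b\ge2$ possible outcomes, then $A+\lceil (A-1)/(b-1)\rceil$ descriptions determine almost every policy, and this number is sharp. For $b\ge A$ it equals $A+1$.

The ADEL algorithm of Nguyen et al. (2021) attains this threshold if its policy has memory, although it may need exponentially many epochs. Without memory it can fail at horizon two. We give a new algorithm that deliberately produces ambiguous executions. Under full-support noise, it recovers the policy from polynomially many episodes, given an explorative policy that elicits each description.

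## 1 Introduction

In the ILIAD protocol (Nguyen et al., 2021), a request-fulfilling agent learns only from descriptions of its own executions. A *consistent* teacher describes an execution by sampling from the posterior over the requests that could have produced it. The agent has to invert this posterior, and the missing ingredient is the marginal distribution over executions.

Nguyen et al. recover the marginal at horizon one, assuming that the teacher's description-by-execution matrix has full column rank. At horizon $H$, this assumption calls for at least $A^H$ descriptions. As soon as one transition is random, it cannot hold for any number of descriptions (§2). Random transitions are also the best-known way to make hindsight relabeling fail (Paster et al., 2022; Brandfonbrener et al., 2022). One might therefore expect them to make learning from descriptions harder.

We show that they make it much easier to identify the policy (Table 1). The environment does not see the request, so the outcome of a transition is no evidence about it. Each random transition thus imposes equations on the unknown marginal, and these equations can replace almost all of the descriptions.

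**Table 1.** Number of descriptions needed to determine almost every target policy, for $H\ge2$ (Theorem 1). In a *tree*, the state records the whole history.

| Transitions | Descriptions needed |
|---|---|
| Deterministic, tree | exactly $A^H$ |
| Deterministic, $S$ states | more than $S(A-1)$ |
| $b\ge 2$ outcomes | at most $A+\lceil (A-1)/(b-1)\rceil$, with equality on trees |
| $b\ge A$ outcomes | exactly $A+1$ |

For example, an agent that types a string of $H$ symbols needs a teacher with $A^H$ descriptions. If each keystroke produces a random symbol with some tiny probability, $A+1$ descriptions are enough.

We then ask how an agent can use this information. We prove that ADEL with memory converges to the target at every horizon (§3). We develop SPADE, the **Sp**liced **A**ctivity-**D**escription **E**stimator, and bound its sample complexity by a polynomial (§4). Finally, we show that neither version of ADEL admits such a bound (§5). Nguyen et al. left both sample complexity and more general settings open. To our knowledge, these are the first guarantees for their protocol with random transitions.

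## 2 ILIAD with Random Transitions

**Environment.** There are $A\ge2$ actions and $S$ states, all reachable. The states are arranged in layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, with $H\ge2$. The transition function $T$ leads from each layer to the next. We call the support of $T(\cdot\mid s,a)$ a *fork*. An execution is a feasible sequence $e=(s_1,a_1,\dots,s_H,a_H)$, and $(s_h,a_h)$ is its $h$-th *step*.

**Requests and Target.** Requests and descriptions come from a set $\mathcal D$ of size $K\ge2$. Requests follow a known distribution $\rho>0$. A *Markov* policy sees the current state and the request. A policy *with memory* also sees the history.

The target is a Markov policy with $\pi^\star(a\mid s,d)\ge\alpha>0$, such as the optimal policy of an entropy-regularized objective. We adopt the density-estimation formulation of Nguyen et al., so the goal is to recover $\pi^\star$ itself. "Almost every target" refers to Lebesgue measure, with $T$ and $\rho$ fixed.

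**Consistency of the teacher.** Let $P(e,d)$ be the joint law of a request and its execution under $\pi^\star$. The teacher describes $e$ by sampling from

$$P(d\mid e)\;\propto\;\rho(d)\prod_{h=1}^H\pi^\star(a_h\mid s_h,d).\tag{1}$$

A *twin* of $\pi^\star$ is a different positive policy, possibly with memory, that induces the same teacher under $\rho$. No algorithm can distinguish the target from a Markov twin. On a tree, every twin is Markov.

**What a transition reveals.** Let $y$ be a prefix ending in an action. For every possible next state $s$,

$$P(\cdot\mid y)=P(\cdot\mid ys)=\sum_e P(e\mid ys)\,P(\cdot\mid e).\tag{2}$$

If there are two possible next states, (2) is a linear dependence among the columns $P(\cdot\mid e)$, so the rank assumption of Nguyen et al. fails.

The dependence is informative. At the last step, (2) says that the convex hulls of $\{P(\cdot\mid ysa)\}_a$, one for each $s$, have a common point. If they are simplices that share only this point, its barycentric coordinates are the missing marginals $P(a\mid ys)$.

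**Local condition number.** Let $M_s$ be the $K\times A$ matrix with entries $\pi^\star(a\mid s,d)$. Define $\sigma\in[0,1]$ as the largest number such that

$$\|M_{s_1}u\|_\infty\ge\sigma\|u\|_\infty\quad\text{for all }u\in\mathbb R^A,\tag{3}$$

and such that, for every fork $F$, all $u_s\in\mathbb R^A$ and all $r\in\mathbb R^K$,

$$\max_{s\in F}\|M_su_s-r\|_\infty\;\ge\;\sigma\,\min_{c\in\mathbb R}\max_{s\in F}\|u_s-c\mathbf 1\|_\infty .\tag{4}$$

This number replaces the minimum singular value used by Nguyen et al. It involves one fork at a time, so it does not decay when layers are repeated.

## 3 ADEL with Memory: Learning from the Fewest Descriptions

We study the epoch version of ADEL as Nguyen et al. do, with uniform initialization and exact maximum likelihood on infinite batches. Let $Q_n(e,d)$ be the joint law under $\rho$ and the current policy $\pi_n$. The relabeled data have law

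$$D_n(e,d)=Q_n(e)\,P(d\mid e).$$

*Markov ADEL* sets $\pi_{n+1}(a\mid s,d)=D_n(a\mid s,d)$. *ADEL with memory* sets $\pi_{n+1}(a\mid x,d)=D_n(a\mid x,d)$ for each history $x$. The two coincide on trees.

**Theorem 1 (Description Threshold).** *Suppose every fork has $b$ states. Let $K_1=A^H$, and let $K_b=A+\lceil (A-1)/(b-1)\rceil$ for $b\ge2$.*

*(a) If $K\ge K_b$, then almost every target has no twin, and ADEL with memory converges to it. For $b\ge2$, almost every target also has $\sigma>0$.*

*(b) If $K<K_b$, then every target has a continuum of twins.*

*(c) If $K\le A$, then every target has a Markov twin. If $b=1$ and $K\le S(A-1)$, then almost every target has a Markov twin.*

The threshold depends on which transitions are possible, and not on their probabilities. The next result gives a rate for the last iterate.

**Theorem 2 (Rate of Convergence).** *In any environment, suppose $\sigma>0$ and let $m=\min_{e,d}P(e,d)$. Then ADEL with memory satisfies*

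$$\mathrm{KL}(P\,\|\,Q_{n+1})\le(1-\gamma)^n\,H\ln A,\qquad \gamma=\frac{m^3(\sigma/2)^{2H}}{4H\ln A}.$$

Both theorems are proved in Appendix A. The constant $\gamma$ is exponentially small in $H$, and §5 shows that this is unavoidable for ADEL.

## 4 SPADE: Learning from Ambiguous Executions

We now look for a guarantee that is polynomial in $H$. We make two assumptions.

**Assumption 1 (Full-Support Noise).** $T(s'\mid s,a)\ge\tau>0$ whenever $s'$ is in the layer after $s$.

**Assumption 2 (Every Description Is Heard).** The agent has a Markov explorative policy $\pi_\omega(a\mid s,c)$, with $c\in\mathcal D$. If $\mu$ is the law of its execution for a uniformly random $c$, then $\mathbb E_{e\sim\mu}P(d\mid e)\ge p$ for every $d$.

The explorative policy may ignore $c$, and it need not resemble the target.

The difficulty is that evidence accumulates in (1). On a long execution the teacher can be almost certain, and its answer then says almost nothing about any single step. SPADE creates doubt by switching from one request to another partway through an episode. We do not assume that the teacher is ever in doubt. The proof shows that switching produces enough of it.

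Write $x\approx_t x'$ if $e^{-t}x'\le x\le e^tx'$ entrywise. Products, quotients and exponentials of vectors are also entrywise.

> **Algorithm 1: SPADE.** Input: $\pi_\omega$, $\rho$, lower bounds $\alpha,\sigma$, accuracy $\varepsilon\in(0,1]$, and sample size $N$. Set $t=\varepsilon\sigma^2/(2048H)$.
>
> 1. In each of $N$ episodes, draw $c,c'\in\mathcal D$, $h\in\{0,\dots,H\}$ and $j\in\{1,\dots,H\}$ independently and uniformly. Follow $\pi_\omega$ with request $c$ for $h$ steps and with $c'$ afterwards, but act uniformly at step $j$. Record the execution and its description.
> 2. Fit the model $P_\theta(d\mid e)\propto\rho(d)\exp\sum_i\theta(s_i,a_i,d)$. That is, find $\hat\theta\in[\ln\alpha,0]^{SAK}$ whose total log-likelihood is within $1$ of the maximum over this box. Set $\hat M_s(d,a)=e^{\hat\theta(s,a,d)}$.
> 3. For each $j\ge2$, find $r_j\ge\mathbf 1$ and $v_s\ge0$ such that $\hat M_sv_s\approx_t r_j$ for all $s\in\mathcal S_j$.
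> 4. Set $r_1=1/\prod_{j\ge2}r_j$. Find $v_{s_1}\ge0$ such that $\hat M_{s_1}v_{s_1}\approx_{64Ht/\sigma}r_1$.
> 5. Return $\hat\pi(a\mid s,d)\propto\hat M_s(d,a)\,v_s(a)$.

The computation consists of one logistic regression and $H$ linear programs. The agent does not need to know $T$.

**Theorem 3 (Polynomial Sample Complexity).** *Suppose Assumptions 1 and 2 hold and $\sigma>0$. With*

$$N=\tilde O\!\left(\frac{S\,A^3K^7H^6}{\varepsilon^2\,\sigma^4\,\alpha^8\,p^2\,\tau^6}\right)$$

*episodes, SPADE returns $\hat\pi\approx_\varepsilon\pi^\star$ with probability at least $1-\delta$. The notation $\tilde O$ hides logarithms of these parameters and of $1/\delta$.*

The proof is in Appendix B. The guarantee covers every state, action and request. If each layer after the first has at least $A$ states, the theorem applies to almost every target with $K=A+1$. By Theorem 1(c), no algorithm succeeds with one description fewer, even with unlimited data.

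## 5 Lower Bounds

We now remove the ingredients one at a time. The constructions are in Appendix C.

**Without splicing.** ADEL with memory can be exponentially slow on instances that SPADE learns from $\mathrm{poly}(H)$ episodes.

**Theorem 4 (Memory Is Slow).** *For every large $H$, there is an instance with $A=2$, $K=3$, $S=2H-1$, $\tau=1/2$ and $\sigma\ge1/(3H^2)$, with $\alpha$ and $p$ bounded below by absolute constants, on which the following holds. The target has $\pi^\star(+\mid s_1,d)\ge3/4$ for an action $+$ and all $d$. ADEL with memory has $\pi_n(+\mid s_1,d)=1/2+O(H^{-1/2})$ for all $n\le2^H/H$.*

**Without memory.** Since the target is Markov, it is natural to fit only Markov policies. Doing so can destroy convergence.

**Theorem 5 (Markov ADEL Can Fail).** *Let $H=2$, $A=3$, $b\ge1$, $K\ge3$ and $0<\zeta\le0.01$. There are an environment whose forks have $b$ states, a distribution $\rho$, an action $a^\circ$, a request $d^\circ$, and a nonempty open set of targets on which Markov ADEL satisfies*

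$$\pi^\star(a^\circ\mid s,d^\circ)>1-\zeta\quad\text{and}\quad\limsup_n\pi_n(a^\circ\mid s,d^\circ)\le25\zeta\qquad\text{for all }s.$$

*Moreover, $\rho(d^\circ)>1-\zeta$.*

If $K\ge K_b$, ADEL with memory learns almost every target in this set. If $b=1$ and $K\ge9$, almost every such target satisfies the rank assumption of Nguyen et al. Their guarantee therefore does not extend to Markov policies at horizon two.

**Without an explorative policy.** Assumption 2 cannot be dropped.

**Proposition 6.** *There is a family of instances with $K=4$, and with $A,S,\tau,\sigma,\alpha$ as in Theorem 4, on which every algorithm needs $\Omega(1.03^H)$ episodes to return $\hat\pi\approx_{0.1}\pi^\star$ with probability $1/2$.*

## 6 Related Work

**Learning from Descriptions.** Nguyen et al. (2021) prove convergence of averaged iterates at horizon one. Misra et al. (2024) give the closest finite-sample results. They treat a trajectory as a single response chosen by the agent. Their regret is polynomial in the number of responses in the worst case, and independent of that number when low-rank response features are known. Their objective is to maximize the probability of the requested description, which differs from recovering a policy. Theorem 3 handles exponentially many executions without known low-rank features, and the agent does not control the transitions.

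**Relabeling in Stochastic Environments.** Goal- and return-conditioned supervised learning (e.g., Ghosh et al., 2021) can mistake lucky outcomes for good actions (Paster et al., 2022). The guarantees of Brandfonbrener et al. (2022) and Štrupl et al. (2025) accordingly concern nearly deterministic environments. Our conclusion differs because a consistent teacher reports a likely request rather than an achieved outcome.

Yang et al. (2023) learn labels that are conditionally independent of each transition, and they show that this makes conditioning sound. Equation (2) is the same independence. They fix the data and constrain the labeler, whereas we fix the labeler and solve for the behavior.

**Connection to Identifiability.** Cao et al. (2021) identify rewards from behavior observed in two environments. Schur (2026) identifies latent actions from diverse demonstrators. In both cases the behavior is observed, while our agent never sees the target act. The convex-hull reading of (2) parallels Samet's (1998) characterization of common priors.

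**Proof Techniques.** At horizon one, ADEL is the EM iteration for mixture weights. The KL potential we use comes from Csiszár and Tusnády (1984) and Nguyen et al. (2021). Related identities for replacing conditional distributions appear in Kuo and Wang (2019). Moving between two differently labeled examples to reach a classifier's boundary is an idea we take from Lowd and Meek (2005). Lemma 12 is the standard maximum-likelihood argument (see Agarwal et al., 2020).

## 7 Conclusion

Random transitions give an agent information that would otherwise have to come from a richer description language. They reduce the number of descriptions needed from as many as $A^H$ to as few as $A+1$, and spliced executions extract this information efficiently.

Our results assume an exactly consistent teacher and a positive tabular target. The exponents in Theorem 3 are not optimized. We do not know which sparse transition structures also permit polynomial sample complexity.

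# Appendix

- Appendix A proves the threshold and the convergence of ADEL with memory.
- Appendix B analyzes SPADE.
- Appendix C constructs the hard instances.

## A Theoretical Analysis of ADEL with Memory

Throughout this section, $y$ is a proper prefix of an execution that ends in an action, and $s$ ranges over its fork. For a real function $w$ on executions and any prefix $z$, define $W(z)\in\mathbb R^K$ by

$$W(z)_d=\mathbb E_P[w(e)\mid z,d].$$

Then $W(y)=\sum_sT(s\mid y)W(ys)$ and $W(ys)_d=\sum_a\pi^\star(a\mid s,d)W(ysa)_d$. We consider the following linear system in $w$:

$$W(s_1)=\mathbf 1,\qquad W(ys)=W(y)\quad\text{for all }y,s.\tag{5}$$

The function $w\equiv1$ solves it. The *defect* of $w$ is the largest absolute error in any scalar equation of (5).

**Lemma 7 (Twins).** *If (5) has no solution other than $w\equiv1$, the target has no twin. Otherwise it has a continuum of twins.*

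*Proof.* A positive joint law has teacher $P(d\mid e)$ exactly when it has the form $R(e,d)=w(e)P(e,d)$ with $w>0$. In that case $R(z,d)=W(z)_dP(z,d)$. So (5) says that $R(d)=\rho(d)$ and $R(s\mid y,d)=T(s\mid y)$. By the chain rule, this holds exactly when $R$ is generated by $\rho$, $T$ and a policy with memory.

Twins therefore correspond bijectively to positive solutions $w\not\equiv1$. Given any solution $w\not\equiv 1$, the functions $1+x(w-1)$ are positive solutions for all small $x$. ∎

**Lemma 8 (Backward Stability).** *If $\sigma>0$ and $w$ has defect at most $\eta$, then $\|w-1\|_\infty\le(2/\sigma)^H\eta$.*

*Proof.* For each prefix ending in its $h$-th action, take the smallest interval that contains the values of $w$ on its extensions. Let $o_h$ be the largest radius of these intervals. Then $o_H=0$.

Let $h\ge2$, let $y$ contain $h-1$ actions, and let $u_s(a)$ be the midpoint of the interval of $ysa$. Then $\|W(ys)-M_su_s\|_\infty\le o_h$, and so

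$$\|M_su_s-W(y)\|_\infty\le o_h+\eta\quad\text{for all }s.$$

By (4), all the numbers $u_s(a)$ lie within $(o_h+\eta)/\sigma$ of a single constant. Hence

$$o_{h-1}+\eta\le(1+1/\sigma)(o_h+\eta).$$

At the start state, the midpoints $u$ satisfy $\|M_{s_1}(u-\mathbf 1)\|_\infty\le o_1+\eta$. By (3), $\|w-1\|_\infty\le(1+1/\sigma)(o_1+\eta)$. The claim follows because $1+1/\sigma\le2/\sigma$. ∎

**Lemma 9 (Genericity).** *If every fork has at least $b\ge2$ states and $K\ge K_b$, then $\sigma>0$ for almost every target.*

*Proof.* Fix a fork $F$. The kernel of the linear map

$$((u_s)_{s\in F},r)\mapsto(M_su_s-r)_{s\in F}$$

contains the all-ones vector. If that vector spans the kernel, then (4) holds with a positive constant. This happens exactly when some minor of order $|F|A+K-1$ is nonzero. Minors are polynomials in the free entries of the policy, so it is enough to give one example, which may contain zeros.

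The condition $K\ge K_b$ is equivalent to $b(K-A)\ge K-1$. We can therefore cover $\{1,\dots,K-1\}$ by subsets $J_s$, $s\in F$, each of size $K-A$. At state $s$, let the requests in $J_s\cup\{K\}$ all choose the last action. Let the other $A-1$ requests choose the other $A-1$ actions, one each.

Suppose $M_su_s=r$ for all $s\in F$. Then $r_d=r_K$ for $d\in J_s$, so $r$ is constant. Every action is chosen by some request, so each $u_s$ equals the same constant. This is the required example.

These matrices also have full column rank, which gives an example for (3). A finite union of null sets is null, and the lemma follows. ∎

### A.1 Proof of Convergence

**Lemma 10 (Potential Difference).** *Let $R$ be the joint law generated by $\rho$, $T$ and any positive policy with memory. Define*

$$\chi(R)=\mathbb E_{e\sim R}\,\mathrm{KL}\big(R(\cdot\mid e)\,\|\,P(\cdot\mid e)\big),$$

$$G_n(R)=\mathrm{KL}(\rho\,\|\,D_n(d))+\sum_{y,d}R(y,d)\,\mathrm{KL}\big(T(s\mid y)\,\|\,D_n(s\mid y,d)\big).$$

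*Then ADEL with memory satisfies*

$$\mathrm{KL}(R\|Q_{n+1})+G_n(R)=\mathrm{KL}(R\|D_n)\le\mathrm{KL}(R\|Q_n)+\chi(R).$$

*Proof.* All the laws are positive, by induction on $n$. Expand $\mathrm{KL}(R\|D_n)$ by the chain rule in the order $d,a_1,s_2,\dots,a_H$. The request and transition terms form $G_n(R)$. The action terms form $\mathrm{KL}(R\|Q_{n+1})$, because $Q_{n+1}$ has the action conditionals of $D_n$ and shares $\rho$ and $T$ with $R$.

Expanding in the order $e,d$ instead gives $\mathrm{KL}(R(e)\|Q_n(e))+\chi(R)$. The first term is at most $\mathrm{KL}(R\|Q_n)$. ∎

**Lemma 11 (Vanishing Defect).** *Let $w_n(e)=Q_n(e)/P(e)$ and $G_n=G_n(P)$. The defect of $w_n$ is at most $\sqrt{G_n/m^3}$. If the target has no twin, then $\pi_n\to\pi^\star$.*

*Proof.* For $w=w_n$ we have $W(z)_d=D_n(z,d)/P(z,d)$. Pinsker's inequality and $P(y,d)\ge m$ give

$$|W(ys)_d-W(y)_d|=\frac{D_n(y,d)}{P(ys,d)}\,\big|D_n(s\mid y,d)-T(s\mid y)\big|\le\frac1m\sqrt{\frac{G_n}m}.$$

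Similarly, $|W(s_1)_d-1|=|D_n(d)-\rho(d)|/\rho(d)\le\sqrt{G_n}/m$.

Since $\chi(P)=0$, Lemma 10 gives $\sum_nG_n\le\mathrm{KL}(P\|Q_1)\le H\ln A$. Hence every limit point of the bounded sequence $w_n$ solves (5). If there is no twin, Lemma 7 gives $w_n\to1$. Then $D_n\to P$, and so $\pi_{n+1}\to\pi^\star$. ∎

*Proof of Theorem 2.* Let $x=\|w_n-1\|_\infty$ and

$$\Psi=\mathrm{KL}(P\|D_n)=\mathbb E_P[w_n-1-\ln w_n].$$

If $x\le1/2$, then $\Psi\le x^2$. Otherwise, Lemma 10 gives $\Psi\le H\ln A\le4x^2H\ln A$. So $\Psi\le4x^2H\ln A$ in both cases.

Lemmas 8 and 11 give $G_n\ge m^3(\sigma/2)^{2H}x^2\ge\gamma\Psi$. By Lemma 10,

$$\mathrm{KL}(P\|Q_{n+1})=\Psi-G_n\le(1-\gamma)\Psi\le(1-\gamma)\,\mathrm{KL}(P\|Q_n).$$

Iterating proves the theorem. ∎

### A.2 Proof of Theorem 1

*Part (a).* For $b\ge2$, combine Lemmas 7, 8, 9 and 11.

For $b=1$, executions correspond to action sequences, and (5) reduces to $\sum_eP(e\mid d)w(e)=1$ for all $d$. The matrix $P(e\mid d)$ is polynomial in the policy. It has full column rank when each of the $A^H$ sequences is played deterministically by some request. It therefore has full column rank for almost every target, and Lemmas 7 and 11 apply.

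*Part (b).* By Lemma 7, it is enough to show that (5) has more unknowns than independent equations. For $b=1$, there are $A^H$ unknowns and $K$ equations.

For $b\ge2$, the number of prefixes $y$ is $Y=A\sum_{h=0}^{H-2}(bA)^h\ge A$. The number of unknowns is

$$A(bA)^{H-1}=A+(bA-1)Y.$$

At each $y$, one of the $b$ vector equations follows from the others. So there are at most $K+(b-1)KY$ independent equations. The inequality $K<K_b$ implies both $(b-1)K\le bA-2$ and $K\le2A-2$. The unknowns thus exceed the equations by at least $A+Y-K\ge2$.

*Part (c), first claim.* Let $K\le A$. Suppose first that $M_sz=0$ for some state $s$ and some $z\ne0$. Multiply $\pi^\star(a\mid s,d)$ at that state by $1+xz_a$, for a small $x\neq0$. This gives a Markov policy. The multiplier does not depend on $d$, so (1) is unchanged.

Otherwise $K=A$ and every $M_s$ is invertible. Take a nonconstant $r\in\mathbb R^K$ close to $\mathbf 1$. Put $u_{s_1}=M_{s_1}^{-1}r$, and put $u_s=M_s^{-1}(1/r)$ for $s\in\mathcal S_2$. These vectors are close to $\mathbf 1$, hence positive.

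Multiply the target by $u_{s_1}(a)/r(d)$ at $s_1$ and by $u_s(a)r(d)$ on $\mathcal S_2$. The result is a Markov policy, and it differs from $\pi^\star$ because $u_{s_1}$ is nonconstant. The factors $r(d)$ cancel in (1), so it is a twin.

*Part (c), second claim.* Let $b=1$ and fix an action $a_0$. Consider the functions $u(s,a)$ with $u(\cdot,a_0)=0$, which form a space of dimension $S(A-1)$. Write $u(e)=\sum_hu(s_h,a_h)$. For $s\in\mathcal S_h$, let

$$Z_d(s)=\mathbb E_P\Big[\exp\sum_{i\ge h}u(s_i,a_i)\,\Big|\,s_h=s,\,d\Big].$$

Let $s'$ be the successor of $(s,a)$, with $Z_d(s')=1$ after the last layer. The Doob transform

$$\pi^u(a\mid s,d)=\pi^\star(a\mid s,d)\,e^{u(s,a)}\,Z_d(s')/Z_d(s)$$

is a Markov policy with joint law $P(e,d)\exp(u(e))/Z_d(s_1)$. Its teacher depends on $u$ only through the $K-1$ ratios of the numbers $Z_d(s_1)$.

The derivative of $u\mapsto\pi^u$ at zero is injective. Indeed, if it vanishes in a direction $v$, then $v(e)=\mathbb E_P[v\mid d]$ for all $e$, so $v(e)$ is constant. Take two executions that reach $s$ in the same way, choose $a$ and $a_0$ there, and choose $a_0$ afterwards. Comparing them gives $v(s,a)=0$.

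Hence, if $K-1<S(A-1)$, the map from Markov targets to teachers has a non-injective derivative at every target. This map is rational, so its rank is constant on an open set of full measure. By the constant rank theorem, its fibers in that set have positive dimension. ∎

## B Theoretical Analysis of SPADE

Let $\xi$ be the law of the executions in Step 1, and let

$$f(e)=\|P_{\hat\theta}(\cdot\mid e)-P(\cdot\mid e)\|_1.$$

We first bound $\mathbb E_\xi f$. We then use the splices to turn this average bound into a bound on every parameter, and finally we analyze the linear programs.

**Lemma 12 (Fitting the Teacher).** *With probability at least $1-\delta$,*

$$\mathbb E_\xi f\le\sqrt{\frac{8\left(1+SAK\ln\big(2+HN\ln\frac1\alpha\big)+\ln\frac1\delta\right)}N}+\frac2N .$$

*Proof.* Let $L$ be the total log-likelihood and let $\theta^\star=\ln\pi^\star$, so that $P_{\theta^\star}$ is the teacher. Take a grid $\Gamma$ that approximates the box to within $1/(2HN)$ in the supremum norm, with $|\Gamma|\le(2+HN\ln\frac1\alpha)^{SAK}$. Rounding to $\Gamma$ changes each $\ln P_\theta(d\mid e)$ by at most $1/N$.

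Put $\ell(\theta)=1-\mathbb E_\xi\sum_d\sqrt{P_\theta(d\mid e)P(d\mid e)}$. By independence of the episodes,

$$\mathbb E\exp\tfrac12\big(L(\theta)-L(\theta^\star)\big)=(1-\ell(\theta))^N\le e^{-N\ell(\theta)}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ every $\theta\in\Gamma$ satisfies

$$N\ell(\theta)\le\tfrac12\big(L(\theta^\star)-L(\theta)\big)+\ln(|\Gamma|/\delta).$$

The rounding $\theta$ of $\hat\theta$ has $L(\theta^\star)-L(\theta)\le2$. Its mean $\ell_1$ error is at most $\sqrt{8\ell(\theta)}$, by Cauchy–Schwarz. Undoing the rounding costs at most $e^{1/N}-1\le2/N$. ∎

### B.1 Splicing Creates Ambiguity

Draw $e,e'\sim\mu$ independently. Let $e^h$ consist of the first $h$ steps of $e$ and the remaining steps of $e'$. For an execution $z$, let $z[s,a]$ be $z$ with the step in the layer of $s$ replaced by $(s,a)$. All these sequences are feasible by Assumption 1.

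By (1), replacing one step multiplies each probability $P(d\mid z)$ by at least $\alpha^2$.

**Lemma 13 (Coverage).** *For every layer $j$,*

$$\sum_{h=0}^H\mathbb E\sum_{s\in\mathcal S_j,\,a}f(e^h[s,a])\le\frac{2H^2A}{\tau^3}\,\mathbb E_\xi f .$$

*Proof.* Fix $h$ and the requests $c,c'$ used to generate $e,e'$. Let $R$ be the execution law of the Markov policy that switches from $c$ to $c'$ after step $h$.

If $h\in\{0,H\}$, then $e^h$ has law $R$. Otherwise the two laws differ only in the factor for $s_{h+1}$. For $e^h$ this factor is a marginal probability, which is at most $1$. For $R$ it is a transition probability, which is at least $\tau$. So the law of $e^h$ is at most $R/\tau$.

Now specify all steps except step $j$. Their probability under $R$ is at most the product of two factors: the probability of the earlier steps, and the probability of the later steps given $s_{j+1}$. An empty factor is $1$. If the action at step $j$ is made uniform, each completion by a pair $(s,a)$ has probability at least $\tau^2/A$ times that product.

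Finally, SPADE draws each pair $(h,j)$ with probability at least $1/(2H^2)$. Averaging over $c,c'$ and summing over $h$ proves the claim. ∎

Define the *confusion* between two descriptions by

$$\kappa(d,d')=\sum_{h=0}^H\mathbb E\min\{P(d\mid e^h),\,P(d'\mid e^h)\}.$$

**Lemma 14 (Connectivity).** *The graph on $\mathcal D$ whose edges are the pairs with $\kappa(d,d')\ge\alpha^2p/K^2$ is connected.*

*Proof.* Let $B$ be a nonempty proper subset of $\mathcal D$, and put $x_h=P(B\mid e^h)$. We claim that

$$\max_h\min\{x_h,1-x_h\}\ge\tfrac{\alpha^2}2\,x_0(1-x_H).$$

If $x_0\le1/2$, take $h=0$. If $x_H\ge1/2$, take $h=H$. Otherwise take the first $h$ with $x_h\le1/2$. Since $e^h$ and $e^{h-1}$ differ in at most one step, $x_h\ge\alpha^2x_{h-1}\ge\alpha^2/2$. This proves the claim.

The executions $e^0$ and $e^H$ are independent with law $\mu$. The numbers $\mathbb Ex_0$ and $\mathbb E(1-x_H)$ are each at least $p$, and they sum to one. Hence $\mathbb E[x_0(1-x_H)]\ge p/2$.

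On nonnegative numbers, the minimum is subadditive in each argument. Therefore

$$\sum_{d\in B,\;d'\notin B}\kappa(d,d')\ge\sum_h\mathbb E\min\{x_h,1-x_h\}\ge\frac{\alpha^2p}4 .$$

The left side has at most $K^2/4$ terms, so some edge leaves $B$. ∎

**Lemma 15 (Recovery up to Offsets).** *Let $\Delta=\hat\theta-\ln\pi^\star$, and suppose that*

$$\mathbb E_\xi f\le\varepsilon_0:=\frac{t\,\alpha^4p\,\tau^3}{8K^3H^2A}.$$

*Then there are numbers $\beta(s,a)$ and $g_j(d)$ such that, for all $j$, $s\in\mathcal S_j$, $a$ and $d$,*

$$|\Delta(s,a,d)-\beta(s,a)-g_j(d)|\le t,\qquad\Big|\sum_{j=1}^Hg_j(d)\Big|\le(H+1)t.$$

*Proof.* Put $\eta=t/(4K)$. Fix an edge $(d,d')$ and a layer $j$. The left side of Lemma 13 is at most $\eta\alpha^2\kappa(d,d')$. By the definition of $\kappa$, some execution $z$ must then satisfy

$$\sum_{s\in\mathcal S_j,\,a}f(z[s,a])\le\eta\,\alpha^2\min\{P(d\mid z),P(d'\mid z)\}.$$

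So at every $z[s,a]$, the fitted probabilities of $d$ and $d'$ have relative error at most $\eta$. Their log-odds thus have error at most $4\eta$.

Write $\Delta_{dd'}=\Delta(\cdot,\cdot,d)-\Delta(\cdot,\cdot,d')$. The error in the log-odds is the sum of $\Delta_{dd'}$ over the steps of the execution. Hence

$$\Big|\sum_{i=1}^H\Delta_{dd'}(s_i,a_i)\Big|\le4\eta\quad\text{along every }z[s,a].\tag{6}$$

Only the $j$-th term depends on $(s,a)$. So there is a number $g_j^{dd'}$ with $|\Delta_{dd'}(s,a)-g_j^{dd'}|\le4\eta$ for all $s\in\mathcal S_j$ and all $a$.

Carry this out for every $j$, and substitute the results into any one instance of (6). This gives $|\sum_jg_j^{dd'}|\le4\eta(H+1)$.

Now fix a description $d_0$ and set $\beta=\Delta(\cdot,\cdot,d_0)$. By Lemma 14, each $d$ is joined to $d_0$ by a path with fewer than $K$ edges. Let $g_j(d)$ be the sum of the edge offsets along this path. Both bounds follow by telescoping. ∎

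### B.2 Proof of Theorem 3

We have $\varepsilon_0=\varepsilon\sigma^2\alpha^4p\tau^3/(2^{14}K^3H^3A)$. By Lemma 12, the hypothesis of Lemma 15 holds with probability at least $1-\delta$ for $N=\tilde O(SAK/\varepsilon_0^2)$. This is the stated sample size. On that event,

$$\hat M_s(d,a)\approx_tM_s(d,a)\,e^{\beta(s,a)+g_j(d)}\qquad(s\in\mathcal S_j).\tag{7}$$

Put $\lambda=16t/\sigma$. For the vectors $v_s$ found by the algorithm, put $u_s=v_se^{\beta(s,\cdot)}$.

*Step 3 of the algorithm.* By (7), the choice $v_s=Ce^{-\beta(s,\cdot)}$, $r_j=Ce^{g_j}$ is feasible for large $C$.

Any feasible solution has $M_su_s\approx_{2t}r_je^{-g_j}$. Let $U_j$ be the largest entry of the vectors $u_s$, $s\in\mathcal S_j$. It is positive because $r_j\ge\mathbf 1$. Then

$$\|M_su_s-r_je^{-g_j}\|_\infty\le(e^{2t}-1)U_j\le4tU_j .$$

The layer $\mathcal S_j$ is a fork. By (4), every entry $u_s(a)$ is therefore within $8tU_j/\sigma$ of $U_j$. Consequently

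$$u_s\approx_\lambda U_j\mathbf 1,\qquad r_je^{-g_j}\approx_{2\lambda}U_j\mathbf 1 .\tag{8}$$

*Step 4 of the algorithm.* Let $U_1=1/\prod_{j\ge2}U_j$. By (8) and the second bound of Lemma 15,

$$r_1e^{-g_1}\approx_{3H\lambda}U_1\mathbf 1 .$$

The tolerance in Step 4 is $4H\lambda$, so $v_{s_1}=U_1e^{-\beta(s_1,\cdot)}$ is feasible. Any feasible solution has $M_{s_1}u_{s_1}\approx_{8H\lambda}U_1\mathbf 1$. Since $8H\lambda\le1$, (3) gives

$$\|u_{s_1}/U_1-\mathbf 1\|_\infty\le16H\lambda/\sigma=\varepsilon/8 .$$

*Step 5 of the algorithm.* We have shown that $u_s\approx_{\varepsilon/4}U_j\mathbf 1$ in every layer. By (7),

$$\hat M_s(d,a)\,v_s(a)\approx_{\varepsilon/2}\pi^\star(a\mid s,d)\,U_je^{g_j(d)}.$$

Normalizing over $a$ gives $\hat\pi\approx_\varepsilon\pi^\star$. ∎

## C Hard Instances

### C.1 Proof of Theorem 4

**Instance.** The actions are $+$ and $-$, and $\rho$ is uniform on $\{1,2,3\}$. Each layer after the first has one state of type 1 and one of type 2. Each is entered with probability $1/2$, whatever the action. Set

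$$\pi^\star(+\mid s_1,d)=\tfrac34+H^{-2}\,\mathbb 1\{d=1\},\qquad\pi^\star(+\mid\text{type }i,d)=\tfrac12+H^{-1}\,\mathbb 1\{d=i\}.$$

For large $H$ we have $\alpha\ge1/5$. Every product of action probabilities in (1) is within a constant factor of $2^{-H}$. So $p$ is bounded below by a constant for any explorative policy.

**Conditioning.** At $s_1$, comparing rows 1 and 3 gives $|u(+)-u(-)|\le2H^2\|M_{s_1}u\|_\infty$. Row 3 is a weighted average of $u(+)$ and $u(-)$. So (3) holds with constant $1/(3H^2)$.

At a fork, suppose that $\|M_iu_i-r\|_\infty\le\eta$ for both types $i$. Rows 1 and 3 of $M_2$ agree, and so do rows 2 and 3 of $M_1$. Thus $|r_i-r_3|\le2\eta$ for $i=1,2$, which gives $|u_i(+)-u_i(-)|\le4H\eta$. The mean of $u_i$ is within $\eta$ of $r_3$. So (4) holds with constant $1/(3H)$.

**An approximate twin.** Let $u(+)=2/3$ and $u(-)=2$. Put $r=M_{s_1}u$, so that

$$r(d)=1-\tfrac43H^{-2}\,\mathbb 1\{d=1\}.$$

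Write $1/r(d)=1+c_H\mathbb 1\{d=1\}$, where $c_H=O(H^{-2})$. Put $v(\pm)=1\pm Hc_H/2$, so that $M_1v=1/r$.

Define a policy $\tilde\pi$ with memory as follows. At $s_1$, multiply $\pi^\star$ by $u(a)/r(d)$. At the first state of type 1 that is visited, multiply it by $v(a)r(d)$. Elsewhere, follow $\pi^\star$. Let $R$ be the resulting joint law.

All action probabilities of $\tilde\pi$ are $1/2+O(1/H)$. Each step therefore contributes $O(H^{-2})$ to $\mathrm{KL}(R\|Q_1)$, and the total is $O(1/H)$.

On executions that visit type 1, the factors $r(d)$ cancel, so $R(\cdot\mid e)=P(\cdot\mid e)$. The other executions have total probability $2^{1-H}$. On them, the two posteriors differ by a factor of at most $\max r/\min r\le2$. Hence $\chi(R)\le2^{1-H}$.

By Lemma 10,

$$\mathrm{KL}(R\|Q_n)\le O(1/H)+n2^{1-H}=O(1/H)\qquad\text{for }n\le2^H/H.$$

Applying Pinsker's inequality to the marginal on $(d,a_1)$ finishes the proof. ∎

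### C.2 Proof of Theorem 5

**Instance.** The second layer has $b$ states, entered uniformly whatever the action. The requests are $d^\circ,1,2$ and $K-3$ others. Fix a small $x>0$.

- Request $i\in\{1,2\}$ has prior $x$. It chooses $a^\circ$ with probability $1-x^4$ at step $i$, and with probability $x^4$ at the other step. It splits the remaining probability equally between the other two actions.
- Each of the $K-3$ other requests has prior $x^5$ and acts uniformly.
- Request $d^\circ$ has the remaining prior. At both steps, it chooses each action other than $a^\circ$ with probability $x^2$.

Consider the weights in (1). If $e$ uses $a^\circ$ exactly once, then $d^\circ$ has weight $\Theta(x^2)$, while request 1 or 2 has weight $\Theta(x)$. If $e$ never uses $a^\circ$, then $d^\circ$ has weight $\Theta(x^4)$, while every other request has weight $O(x^5)$.

For small $x$, we therefore have $\rho(d^\circ)>1-\zeta$, $\pi^\star(a^\circ\mid s,d^\circ)>1-\zeta$, and

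$$P(d^\circ\mid e)<\zeta\ \text{ if $e$ uses $a^\circ$ once},\qquad P(d^\circ\mid e)>1-\zeta\ \text{ if $e$ never uses }a^\circ .$$

These strict inequalities hold on an open set of targets. They are all that we use below.

**Dynamics.** Let $q_n=\max_s\pi_n(a^\circ\mid s,d^\circ)$, so that $q_1=1/3$. Fix a state $s$ and condition on the execution visiting it. This event is independent of the request and of the first action.

The probability that the execution uses $a^\circ$ and is described as $d^\circ$ is at most $\zeta+q_n^2+\zeta$. The three terms account for a request other than $d^\circ$, two uses of $a^\circ$ under request $d^\circ$, and exactly one use of $a^\circ$. The probability of the description $d^\circ$ is at least $(1-\zeta)^2(1-q_n)^2$, counting only the episodes with request $d^\circ$ that avoid $a^\circ$.

Hence, if $q_n\le1/3$,

$$q_{n+1}\le\frac{q_n^2+2\zeta}{(1-\zeta)^2(1-q_n)^2}\le0.8\,q_n+5\zeta\le\frac13 .$$

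By induction this holds for all $n$, and so $\limsup_nq_n\le25\zeta$. ∎

### C.3 Proof of Proposition 6

Add a fourth request to the instance of §C.1, and keep $\rho$ uniform. For a hidden sequence $z\in\{+,-\}^H$, this request chooses $z_h$ with probability $3/4$ at step $h$. Adding a row to each $M_s$ cannot decrease $\sigma$.

Fix an execution $e$ and draw $z$ uniformly. By (1), there is a constant $C$ such that

$$P(4\mid e)\le\min\Big\{1,\;C\prod_h2\pi^\star(a_h\mid s_h,4)\Big\}.$$

Since $\min\{1,X\}\le\sqrt X$,

$$\mathbb E_zP(4\mid e)\le\sqrt C\left(\frac{\sqrt{3/2}+\sqrt{1/2}}2\right)^H\le\sqrt C\,(0.97)^H .$$

Conditioned on not answering 4, the teacher is exactly the three-request teacher of §C.1. We can therefore couple any $N$-episode run with a run against that teacher, which is independent of $z$. The two runs differ with probability at most $N\sqrt C(0.97)^H$.

A policy $\hat\pi\approx_{0.1}\pi^\star$ reveals $z$. So the success probability, averaged over $z$, is at most $2^{-H}+N\sqrt C(0.97)^H$. This is at least $1/2$ only if $N=\Omega(1.03^H)$. ∎
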